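\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}

\title{On the Equilibria of a Differential Game that Survive Time Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask which Markovian Nash equilibria of an infinite horizon $N$-player differential game are limits of exact, uniformly Lipschitz equilibria of its Euler discretization with step $h$. We consider a scalar state and smooth, interior, nondegenerate equilibria. The answer depends on finitely many resonances, points where the spectrum of a matrix of strategic interaction crosses a fixed plane curve. If no crossing is in the destabilizing direction, discrete equilibria exist for all small $h$ and converge in $C^1$ with error $O(h)$. If one is, then after a generic change of the running payoffs that leaves the differential game strategically unchanged, the error cannot even be $O(\sqrt h)$. If more than $N/2$ consecutive resonances are destabilizing, convergence generically fails altogether. We also give a game with active control constraints that has a Lipschitz equilibrium while its discretization has none for any $h\le1/10$.
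\end{abstract}

\section{Introduction}

Markovian Nash equilibria of differential games are rarely available in closed form, and a common remedy is to solve a discrete-time version of the game. De Frutos, Gat\'on and Novo \cite{FGN} justify this procedure in one direction. They prove that an equilibrium of the Euler discretization is an $\epsilon$-Nash equilibrium of the differential game when the step $h$ is small and the discrete strategies satisfy a Lipschitz bound independent of $h$. The existence of such discrete equilibria is an assumption of their theorems. Moreover, a differential game often has a continuum of equilibria \cite{TM,DL}, and their results do not say which of these the discretization can see.

For one player, convergence of the value functions is classical \cite{BCD}. For several players, the limit of short periods has been studied with finitely many states \cite{Ney,HSY}. With a continuous state and no noise, discrete equilibria satisfy a generalized Euler equation, which contains both the derivative of the unknown and its composition with the dynamics. Such equations are best known from quasi-geometric discounting \cite{HL}. In that setting Maliar and Maliar \cite{MM} argue that there is a continuum of smooth solutions, and Chatterjee and Eyigungor \cite{CE} show that a borrowing limit rules out continuous equilibria. We know of no earlier criterion that decides whether a given equilibrium of a differential game persists under discretization.

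The objective of this paper is to give such a criterion for a scalar state and for the \emph{regular} (smooth, interior, nondegenerate) equilibria of Definition~\ref{def:reg}. Let $A(x)$ be the matrix that records how the players' marginal values affect each other's Hamiltonians through the controls, and let $\gamma(x)$ be the equilibrium velocity. A \emph{resonance} occurs where an eigenvalue of $-A/\gamma$ meets the curve
\[
\omega\longmapsto \frac{1-e^{-\ii\omega}}{\ii\omega},\qquad\omega\in\R,
\]
a cochleoid. It is stabilizing or destabilizing according to the direction of the crossing along the equilibrium flow. We prove that a regular equilibrium is approximated to first order by uniformly Lipschitz discrete equilibria, in each of a natural family of equivalent formulations of the game, if and only if it has no destabilizing resonance (Theorems~\ref{th:pos} and~\ref{th:neg}). More than $N/2$ consecutive destabilizing resonances generically prevent convergence at any rate. Symmetric equilibria of symmetric games have no resonances, so the discretization does not select among the regular ones.

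Several tools are borrowed. The commutator estimate and the Gaussian packets are a form of H\"ormander's bracket condition \cite{Hor}, as used in the theory of pseudospectra \cite{DSZ,TC}. Category arguments for nonsolvability also appear in \cite{Hor}. Small delays are treated as perturbations of ordinary differential equations in, for example, \cite{YGL}. Here the delayed term is as large as the leading one, and this is what produces resonances. The kink argument in Theorem~\ref{th:none} follows the mechanism of \cite{CE}.

Section 2 describes the model and the resonances. Section 3 constructs discrete equilibria, and Section 4 proves the negative results. Section 5 contains examples, among them the Lanchester game of \cite{FGN}. Section 6 lists some open questions.

\section{Model problem and preliminaries}

In the game $\cG$, player $i=1,\dots,N$ chooses $u_i$ in a compact set $\mathbb U_i\subset\R^m$ to maximize
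\[
\int_0^\infty e^{-\rho t}f_i(x,u_i,u_{-i})\,dt,\qquad \dot x=g(x,u_i,u_{-i}),\qquad x(t)\in\Omega=[a,b].
\]
Here $\rho>0$, and $f_i$ and $g$ are Lipschitz for $x$ in a neighborhood of $\Omega$. Only deviations that keep the state in $\Omega$ are admitted. This is no restriction under the inward pointing condition of \cite[Section 4]{FGN}.

Let $\beta=1-\rho h$. The discrete-time game has payoffs $h\sum_n\beta^nf_i(x_n,u_n)$ and dynamics $x_{n+1}=x_n+hg(x_n,u_n)$. A \emph{discrete equilibrium} is a feedback profile $\phi^h$ such that $Tx=x+hg(x,\phi^h(x))$ maps $\Omega$ into itself and the payoffs $V^h_i$ satisfy
\begin{equation}\label{bell}
V_i^h(x)=\max_{u_i}\bigl\{hf_i(x,u_i,\phi^h_{-i}(x))+\beta V_i^h\bigl(x+hg(x,u_i,\phi^h_{-i}(x))\bigr)\bigr\},
\end{equation}
with the maximum over admissible actions attained at $\phi_i^h(x)$. By the one-deviation principle this is the notion of \cite[Definition 3]{FGN}.

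Let $\phi$ and $V=(V_1,\dots,V_N)$ be $C^\infty$ near $\Omega$, and let the data be $C^\infty$ near the graph of $\phi$. Put $p=V'$ and $\gamma(x)=g(x,\phi(x))$. We assume the following for $x$ near $\Omega$.
\begin{enumerate}
\item[R1] $\rho V_i=\max_{u_i}\{f_i(x,u_i,\phi_{-i})+p_ig(x,u_i,\phi_{-i})\}$. The only maximizer is $\phi_i(x)$, it is interior, and the Hessian there is negative definite.
\item[R2] The system $\nabla_{u_i}(f_i+p_ig)=0$, $i=1,\dots,N$, has an invertible Jacobian with respect to $u$ at $\phi(x)$.
\end{enumerate}
By R1 and the verification theorem, $\phi$ is a Markovian Nash equilibrium. By R2, the system with $q\in\R^N$ near $p(x)$ in place of $p(x)$ has a locally unique smooth solution $u=U(x,q)$. With $f=(f_1,\dots,f_N)$, define
\[
F=f(x,U),\qquad G=g(x,U),\qquad H=F+qG,\qquad A=F_q+qG_q,
\]
where $q$ is a column and $G_q$ a row. Thus $H_q=A+G\,\mathrm{Id}$. Let $A^0(x)=A(x,p(x))$.
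\begin{enumerate}
\item[R3] $A^0$ and $A^0+\gamma\,\mathrm{Id}$ are invertible on $\Omega$, and $\gamma(a)>0>\gamma(b)$.
\end{enumerate}
Invertibility of $A^0$ requires the players to interact; for $N=1$ one has $A=0$. Invertibility of $A^0+\gamma\,\mathrm{Id}$ says that the Hamilton--Jacobi--Bellman system is a nonsingular differential equation. Set
\[
E(z)=\int_0^1e^{-\tau z}d\tau,\qquad \Delta(x,z)=\det\bigl(A^0(x)+\gamma(x)E(z)\,\mathrm{Id}\bigr).
\]
A \emph{resonance} is a pair $(x,\omega)\in\Omega\times(0,\infty)$ with $\Delta(x,\ii\omega)=0$. Our last assumption is one of transversality.
\begin{enumerate}
\item[R4] Distinct resonances lie at distinct points of $(a,b)$. At each of them $\partial_z\Delta\ne0$, and the root $z(\cdot)$ of $\Delta$ through $\ii\omega$ satisfies $\sigma:=\gamma(x)\re z'(x)\neq0$.
\end{enumerate}

\begin{definition}\label{def:reg}
The equilibrium $\phi$ is \emph{regular} if R1--R4 hold. A resonance is \emph{stabilizing} if $\sigma<0$ and \emph{destabilizing} if $\sigma>0$.
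\end{definition}

Since $E(\ii\omega)\to0$ as $\omega\to\infty$, R3 and R4 allow only finitely many resonances. Whenever $E(\ii\omega)\ne0$,
\begin{equation}\label{quad}
1/E(\ii\omega)=\tfrac\omega2\cot\tfrac\omega2+\ii\tfrac\omega2 .
\end{equation}
Hence $E(\ii\omega)$ takes each nonzero value at most once, and its only real values are $0$ and $1$.

For $\eta\in C^\infty(\Omega;\R^N)$, let $\cG^\eta$ be the game with running payoffs
\[
f_i^\eta=f_i+\rho\eta_i(x)-\eta_i'(x)g .
\]
Along every trajectory the new terms contribute exactly $\eta_i(x(0))$ to the payoff. So all the games $\cG^\eta$ have the same equilibria in continuous time, although their discretizations differ. Passing to $\cG^\eta$ translates the variable $q$ by $\eta'(x)$ and leaves $A^0$, $\gamma$ and regularity unchanged. We write
\[
d_h(\eta,L)=\inf\bigl\{\|\phi^h-\phi\|_\infty:\ \phi^h\text{ an $L$-Lipschitz discrete equilibrium of }\cG^\eta\bigr\},
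\]
with $\inf\emptyset=\infty$.

Until the end of Section 4, $\phi$ is regular and $h$ is small. Constants do not depend on $h$, and $\|\cdot\|$ is the $L^2$ norm. Our operators involve shifts of size $O(h)$, so norms on the right of an estimate are taken on a slightly larger interval than those on the left.

\section{Existence of discrete equilibria}

For a Lipschitz function $q$ close to $p$, let $x=Sy=S_qy$ solve $x+hG(x,q(y))=y$. It is a smooth function of $(h,y,q(y))$. Define
\begin{equation}\label{euler}
\cN_h(q)=A\,q'+S'\Bigl[\frac{q-\beta^{-1}q\circ S}{h}+H_x\Bigr],
\end{equation}
with $A$ and $H_x$ evaluated at $(Sy,q(y))$. The identity $1=(1+hG_x)S'+hG_qq'$ shows that, if $\beta W'=q$,
\begin{equation}\label{ident}
\frac{d}{dy}\bigl[hF(Sy,q(y))+\beta W(y)-W(Sy)\bigr]=h\,\cN_h(q).
\end{equation}
So $\cN_h(q)=0$ is the generalized Euler equation of the game.

For smooth $q$, $\cN_h(q)$ is smooth in $h$ down to $h=0$, where it equals $\cN_0(q)=H_qq'+H_x-\rho q$. Fix $x_*\in\Omega$. For $s$ in a small closed ball $\BB\subset\R^N$ centered at $0$, let $p^s$ solve $\cN_0(p^s)=0$ with $p^s(x_*)=p(x_*)+s$. Put $A^s=A(x,p^s)$, $\gamma^s=G(x,p^s)$ and $H_q^s=A^s+\gamma^s\mathrm{Id}$, and write the linearization of $\cN_0$ at $p^s$ as $H^s_qv'+B^sv$. We take $\BB$ so small that the resonances persist with the same types and no others appear.

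Fix an integer $M\ge3$. Solving linear differential equations with leading coefficient $H_q^s$, we obtain $q^s=p^s+hp^s_1+\dots+h^{2M-1}p^s_{2M-1}$, smooth in $(y,s)$, with
\begin{equation}\label{formal}
\cN_h(q^s)=O(h^{2M}),\qquad \partial_s\bigl[\cN_h(q^s)\bigr]=O(h^{2M}).
\end{equation}
For each $y$, the map $s\mapsto q^s(y)$ is a diffeomorphism, with bounds uniform in $h$. Let $S^s=S_{q^s}$, let $\cL^s$ be the linearization of $\cN_h$ at $q^s$, and define
\begin{align*}
P^sw(y)&=A^s(y)w(y)+\frac1h\int_{y-h\gamma^s(y)}^yw,\\
\cM w(y)&=|w(y)|+\frac1h\int_{|y'-y|\le Ch}|w|+\frac1{h^2}\int_{|y'-y+h\gamma^s(y)|\le Ch^2}|w| .
\end{align*}
By Schur's test both operators are bounded on $L^2$, uniformly in $h$. We also have
\begin{equation}\label{slow}
\|P^sw-H_q^sw\|\le Ch\|w'\|,\qquad \|[P^s,\chi]\|\le Ch\operatorname{Lip}\chi
\end{equation}
for scalar functions $\chi$.

\begin{lemma}\label{lem:exp}
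If $|v|\le C_0h$ and $|v'|\le C_0$, then pointwise
\begin{equation}\label{star}
|\cN_h(q^s+v)-\cN_h(q^s)-P^sv'-B^sv|\le Ch(|v|+\cM v').
\end{equation}
The same bound holds for $\cL^sv-P^sv'-B^sv$ and all $v\in H^1$. For $v,w$ small in the norms indicated, $\cR(v)=\cN_h(q^s+v)-\cN_h(q^s)-\cL^sv$ satisfies
\begin{gather}
\|\cR(v)\|\le Ch^{-1}\|v\|_{H^1}^2,\label{rem1}\\
\|\cR(v)-\cR(w)\|_\infty\le Ch^{-1}(\|v\|_{C^1}+\|w\|_{C^1})\|v-w\|_{C^1}.\label{rem2}
\end{gather}
Finally, with continuous coefficients and $b_1,b_2=O(h^{-1})$,
\begin{equation}\label{form}
\cL^sv=(A^s+O(h))v'+b_1v+b_2\,v\circ S^s,
\end{equation}
and $\|(\cL^s-\cL^{\hat s})v\|\le Ch^{-1}|s-\hat s|\,\|v\|_{H^1}$.
\end{lemma}

\begin{proof}
Let $S=S_{q^s+v}$. Under the first hypothesis,
\begin{gather*}
S=y-h\gamma^s+O(h^2),\qquad S-S^s=-hG_qv+O(h^2|v|),\\
S'=1+O(h),\qquad S'-(S^s)'=O\bigl(h(|v|+|v'|)\bigr).
\end{gather*}
Up to errors of the size allowed in \eqref{star}, it follows that
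\[
\frac{v-v\circ S}h=\frac1h\int_{y-h\gamma^s}^yv',\qquad v\circ S=v,\qquad \frac{q^s\circ S^s-q^s\circ S}{h}=(G_qv)(p^s)'.
\]
Substituting in \eqref{euler} and expanding $A$ and $H_x$ gives \eqref{star}. For the linear version, apply \eqref{star} to $tv$, let $t\to0$, and use density.

Next, $h\cN_h(q)(y)$ is a smooth function of $(h,y,q(y),q'(y),q(Sy))$, affine in $q'(y)$, and
\[
(q^s+v)\circ S=q^s\circ S+v\circ S^s+(v\circ S-v\circ S^s).
\]
The last term is at most the integral of $|v'|$ over an interval of radius $Ch\|v\|_\infty$ about $S^sy$. So its $L^2$ norm is at most $Ch\|v\|_\infty\|v'\|$. As a map from a ball of radius $r$ in $C^1$ into $C^0$, it has Lipschitz constant at most $Chr$. Taylor's formula now gives \eqref{rem1}--\eqref{form}. The dependence on $s$ is estimated in the same way from \eqref{form}.
\end{proof}

The resonances enter through the next estimate. We extend the coefficients of $P^s$ smoothly to $\R$, with compact support.

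\begin{proposition}\label{pr:sub}
Let $J$ be a compact interval in a small neighborhood of $\Omega$. Uniformly for $s\in\BB$ and complex $\psi\in L^2$ supported in $J$,
\begin{enumerate}
\item[(a)] $\|(P^s)^*\psi\|\ge c\sqrt h\,\|\psi\|$ if every resonance in $J$ is stabilizing;
\item[(b)] $\|P^s\psi\|\ge c\sqrt h\,\|\psi\|$ if every resonance in $J$ is destabilizing.
\end{enumerate}
\end{proposition}

\begin{proof}
We drop the index $s$, on which everything below depends continuously. Commutators with a fixed partition of unity are $O(h)$. So we may assume that $\psi$ is supported within a small fixed distance $\delta$ of a point $x_0$. If $\gamma(x_0)=0$, the integral term of $P$ contributes $O(\delta)$ and $A$ is invertible, so both estimates hold.

If $\gamma(x_0)\neq0$, use the time variable $t$ defined by $dy/dt=\gamma(y)$, with $t=0$ at $x_0$. Then, in operator norm,
\begin{equation}\label{time}
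P=A+\gamma\cE+O(h),\qquad \cE w(t)=\int_0^1w(t-\tau h)\,d\tau .
\end{equation}
The operator $\cE$ is the Fourier multiplier $E(\ii\omega)$, where $\omega$ is $h$ times the frequency. It commutes with smooth matrices, and with the change of measure, up to $O(h)$.

The eigenvalues of $-A/\gamma$ that lie on the curve $E(\ii\R)$ at $t=0$ are simple by R4. Split them off by a smooth change of basis. On the remaining block, freezing the coefficients and using Plancherel's theorem gives a lower bound $c\|\psi\|$. It remains to treat the scalar operator $Z=\cE-\mu(t)$, where $\mu(t)=E(z(t))$, $z(0)=\ii\omega_0$ and $\re\dot z(0)=\sigma$.

Taylor's formula shows that $[\cE,\bar\mu]$ equals $h\dot{\bar\mu}$ times the multiplier $E'(\ii\omega)$, up to $O(h^2)$. Therefore
\begin{align*}
\|Z\psi\|^2-\|Z^*\psi\|^2&=2\re\langle[\cE,\bar\mu]\psi,\psi\rangle\\
&=2h\langle\mathsf b\psi,\psi\rangle+O(h\delta+h^2)\|\psi\|^2,
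\end{align*}
where $\mathsf b$ is the multiplier $\re\bigl(\dot{\bar\mu}(0)E'(\ii\omega)\bigr)$. At $\omega_0$ its symbol equals $|E'(\ii\omega_0)|^2\sigma\ne0$.

Let $\sigma<0$. By \eqref{quad}, $E(\ii\omega)-\mu(0)$ vanishes only at $\omega_0$, and it has a nonzero limit at infinity. Hence $-\mathsf b(\omega)+C|E(\ii\omega)-\mu(0)|^2\ge c$ on $\R$, with $c$ and $C$ independent of $\delta$. Since $\|(\cE-\mu(0))^*\psi\|\le\|Z^*\psi\|+C\delta\|\psi\|$, we obtain
\[
(1+Ch)\|Z^*\psi\|^2\ge h(2c-C\delta-Ch)\|\psi\|^2 .
\]
This proves (a). If $\sigma>0$, exchange $Z$ and $Z^*$.
\end{proof}

\begin{theorem}\label{th:pos}
Let $\phi$ be a regular equilibrium without destabilizing resonances. For every $\eta$ there are $h_0,C>0$ such that, for all $h\le h_0$, the game $\cG^\eta$ has a discrete equilibrium with
\[
\|\phi^h-\phi\|_{C^1(\Omega)}+\|V^h-(V+\eta)\|_{C^1(\Omega)}\le Ch .
\]
\end{theorem}

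\begin{proof}
The hypotheses do not depend on $\eta$, so we take $\eta=0$. Let $s=0$ and $M=3$, and choose intervals $\Omega\Subset J_0\Subset J\Subset J'$ containing no new resonance.

\emph{Step 1: a right inverse.} By Proposition~\ref{pr:sub}(a) and duality, for $r\in L^2(J)$ there is $w$, linear in $r$, with $Pw=r$ on $J$ and $\|w\|\le Ch^{-1/2}\|r\|$. On $J'$ let $v_1=\int_a^yw$, and solve
\[
H_qv_2'+Bv_2=-Bv_1,\qquad v_2(a)=0.
\]
Then $\|v_2\|_{H^2}\le C\|w\|$. By \eqref{slow} and Lemma~\ref{lem:exp},
\[
\|\cL(v_1+v_2)-r\|_{L^2(J)}\le Ch\|w\|\le C\sqrt h\,\|r\|.
\]
A Neumann series gives a right inverse of $\cL$ from $L^2(J)$ to $H^1(J')$ with norm $O(h^{-1/2})$. For continuous $r$ we can solve \eqref{form} for $v'$. Extending functions on $J_0$ by constants, we thus get a linear map $X:C(J_0)\to C^1(J)$ with $\cL Xr=r$ on $J_0$ and $\|X\|\le Ch^{-3/2}$.

\emph{Step 2: the Euler equation.} By \eqref{rem2}, the map $r\mapsto-\cN_h(q^0)-\cR(Xr)$ has Lipschitz constant $O(h)$ on the ball $\|r\|_\infty\le h^5$. It sends $0$ to $O(h^6)$, so it has a fixed point. Then $q=q^0+Xr$ satisfies $\cN_h(q)=0$ on $J_0$ and $\|q-p\|_{C^1(J)}\le Ch$.

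\emph{Step 3: verification.} Let $\beta(V^h)'=q$. With $W=V^h$, the bracket in \eqref{ident} is constant on $J_0$. Adding a constant vector $c$ to $V^h$ changes it by $-\rho hc$, so we can make it vanish. Put $T=S^{-1}$ and $\phi^h(x)=U(x,q(Tx))$. Then $Tx=x+hg(x,\phi^h(x))$ and $\|\phi^h-\phi\|_{C^1}\le Ch$. The map $T$ is increasing, and by R3 it maps $\Omega$ into itself. The vanishing of the bracket says that $V^h$ is the payoff of $\phi^h$. It also gives $\rho V^h=H(x,p)+O(h)=\rho V+O(h)$.

Up to a constant and the factor $h$, the objective in \eqref{bell} is
\[
f_i(x,u_i,\phi^h_{-i})+\int_0^{g(x,u_i,\phi^h_{-i})}q_i(x+h\tau)\,d\tau .
\]
By the definition of $U$, it has a critical point at $\phi_i^h(x)$. As $h\to0$ it tends to the function maximized in R1, uniformly on $\mathbb U_i$ and in $C^2$ near $\phi_i(x)$, and uniformly in $x$. By R1, that critical point is the global maximizer for small $h$.
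\end{proof}

\section{Obstructions to approximation}

We first check that nearby Lipschitz discrete equilibria must solve the Euler equation. With $x=S_qy$, define
\[
Q(q)\eta=\frac{S'}{h}\bigl[(y-x)\eta''(x)-(1+\rho h)\eta'(x)+\beta^{-1}\eta'(Sx)\bigr],\qquad Q^s=Q(q^s).
\]
For $q,\hat q$ with bounded Lipschitz constants, the mean value theorem gives
\begin{equation}\label{Qest}
\|Q(q)\eta\|_\infty\le C\|\eta\|_{C^2},\qquad \|(Q(q)-Q(\hat q))\eta\|\le C\|\eta\|_{C^3}\|q-\hat q\|_{H^1}.
\end{equation}

\begin{lemma}\label{lem:nec}
There are $\epsilon_1,C_1>0$ with the following property. Fix $L$ and an interval $J\Subset(a,b)$, and let $h$ be small. Let $\|\eta\|_{C^3}\le1$, and let $\phi^h$ be an $L$-Lipschitz discrete equilibrium of $\cG^\eta$ with $\|\phi^h-\phi\|_\infty\le\epsilon_1$. Then on $J$ the function $V^h$ is $C^1$, the function $q=\beta(V^h)'-\eta'\circ T^{-1}$ has Lipschitz constant $O(1)$, and
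\[
|q-p|\le C_1\|\phi^h-\phi\|_\infty+O(h),\qquad \phi^h(x)=U(x,q(Tx)),
\]
\[
\cN_h(q)=Q(q)\eta\quad\text{almost everywhere}.
\]
\end{lemma}

\begin{proof}
The vector $e_i(x)=\nabla_{u_i}g(x,\phi(x))$ is not zero, since otherwise $\partial U/\partial q_i$, and with it the $i$th column of $A^0$, would vanish. Let
\[
\pi_i(x)=-\frac{e_i\cdot\nabla_{u_i}f_i}{e_i\cdot\nabla_{u_i}g}\quad\text{evaluated at }(x,\phi^h(x)).
\]
Then $\pi$ has Lipschitz constant $O(1)$, and $|\pi-p|\le C_1\|\phi^h-\phi\|_\infty$. Away from the endpoints of $\Omega$ every action is admissible. Varying $u_i$ in the direction $e_i$ in \eqref{bell} gives, for $y=Tx$ and $|\hat y-y|\le ch$,
\[
\beta\bigl(V_i^h(\hat y)-V_i^h(y)\bigr)\le\bigl(\pi_i(x)+\eta_i'(x)\bigr)(\hat y-y)+Ch^{-1}|\hat y-y|^2 .
\]
Since $T$ is bi-Lipschitz, we may exchange $y$ and $\hat y$. Hence $V^h$ is differentiable and $q\circ T=\pi$. The first order conditions and R2 give $\phi^h(x)=U(x,q(Tx))$, so $T^{-1}=S_q$. With $x=Sy$, equation \eqref{bell} reads
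\begin{equation}\label{belleta}
V^h(x)=hF(x,q(y))+h\rho\eta(x)-(y-x)\eta'(x)+\beta V^h(y).
\end{equation}
Differentiating in $y$ as in \eqref{ident} gives the last assertion.
\end{proof}

Now let $I\subset(a,b)$ be a compact interval, possibly a point, that contains $K\ge1$ resonances, all of them destabilizing. Take $x_*\in I$ and intervals $I\Subset I_1\Subset I_2\Subset I_3\Subset I_4\Subset(a,b)$ with no further resonance. For $s\in\BB$, denote the resonances by $(x_k^s,\omega_k^s)$. Near $x_k^s$, let $z$ be the corresponding root and $\ell$ a smooth unit vector with $(A^s+\gamma^sE(z))^*\ell=0$. Define
\[
\psi_k^s(y)=h^{-1/4}\chi_k(y)\,\ell(y)\exp\Bigl(-\frac1h\int_{x_k^s}^y\frac{\bar z}{\gamma^s}\Bigr).
\]
The cutoffs $\chi_k$ equal one near $x_k^s$ and have small disjoint supports in the interior of $I_1$. Since $\sigma>0$,
\[
|\psi_k^s|\le Ch^{-1/4}e^{-c(y-x_k^s)^2/h},\qquad c\le\|\psi_k^s\|\le C,\qquad\|\psi_k^s\|_{C^j}\le C_jh^{-j-1/4}.
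\]
In the time variable, $\cE^*\psi_k^s=E(\bar z)\psi_k^s+O(h)$ in $L^2$. So \eqref{time} gives
\begin{equation}\label{quasi}
\|(P^s)^*\psi_k^s\|\le Ch.
\end{equation}

Let $|s-\hat s|\le C\sqrt h$, $\psi=\psi_k^{\hat s}$, $\omega=\omega_k^{\hat s}$ and $\gamma=\gamma^{\hat s}(x_k^{\hat s})$. Up to relative errors $O(\sqrt h)$ in $L^2$, differentiation multiplies $\psi$ by $\ii\omega/(h\gamma)$, and composition with $S^s$ multiplies it by $e^{-\ii\omega}$. Thus, for $\zeta\in\mathbb C$,
\begin{equation}\label{Qpacket}
\begin{gathered}
h^2Q^s\re(\zeta\psi)=\re(\kappa\zeta\psi)+O(\sqrt h\,|\zeta|)\quad\text{in }L^2,\\
\kappa=-\omega^2\gamma^{-1}e^{-\ii\omega}(1-E(\ii\omega))\ne0.
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{overlap}
|\langle\re(\kappa\zeta\psi),\psi_k^s\rangle|\ge c|\zeta| .
\end{equation}
Indeed, $\langle\bar\psi,\psi_k^s\rangle=O(\sqrt h)$ by one integration by parts. In $\langle\psi,\psi_k^s\rangle$, put $y=x_k^{\hat s}+\sqrt h\,Y$. Every sequence with $h\to0$ has a subsequence along which the integrand, up to a constant phase, converges dominatedly to $\exp(-c_2Y^2+c_1Y+c_0)$, with $c_2>0$ and $c_0,c_1\in\mathbb C$. The integral of this function is not zero.

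\begin{lemma}\label{lem:loc}
Let $j\in\{1,3\}$, and let $x_0$ range over a compact subset of the interior of $I_j$. Suppose that $v(x_0)=0$, $\|v\|_{H^1(I_{j+1})}\le h^{-2}$ and
\[
|P^sv'+B^sv-r|\le Ch(|v|+\cM v')\quad\text{on }I_j.
\]
Then
\[
\|v\|_{H^1(|y-x_0|\le h^{1/4})}\le Ch^{-1/2}\|r\|_{L^2(I_j)}+O(h^\infty).
\]
If $x_0=x_k^s$, then also $|\langle r,\psi_k^s\rangle|\le Ch^{1/4}\|r\|_{L^2(I_j)}+O(h^\infty)$.
\end{lemma}

\begin{proof}
Let $\nu(y)=\exp(-h^{-1/4}|y-x_0|)$. Since $v(x_0)=0$, Young's inequality gives $\|\nu v\|\le h^{1/4}\|\nu v'\|$. Take a cutoff $\chi$ supported in $I_j$ and equal to one on a fixed neighborhood of $x_0$, and put
\[
w=\chi\nu v'+\tilde w,\qquad \tilde w=\chi\nu(H^s_q)^{-1}B^sv .
\]
Then $\|\tilde w'\|\le C\|\nu v'\|$ and $\|\nu v'\|\le2\|w\|+O(h^\infty)$. By \eqref{slow}, $P^s\tilde w=\chi\nu B^sv+O(h\|\nu v'\|)$. Over distances $O(h)$ the weight $\nu$ changes by a factor $1+O(h^{3/4})$. Consequently
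\[
\|P^sw-\chi\nu r\|\le Ch^{3/4}\|w\|+O(h^\infty).
\]
Proposition~\ref{pr:sub}(b) now gives $\|w\|\le Ch^{-1/2}\|r\|+O(h^\infty)$, which implies the first claim. For the second, pair the last display with $\psi_k^s$, and use \eqref{quasi} together with $\|(1-\chi\nu)\psi_k^s\|\le Ch^{1/4}$.
\end{proof}

We consider perturbations $\eta=h^M\theta$ with $M\ge6$. Let $\cK_s$ be the set of $\theta\in C^\infty(\Omega;\R^N)$ for which some $v$ satisfies
\[
\|v\|_{H^1(I_2)}\le h^{-1},\qquad \|\cL^sv-Q^s\theta\|_{L^2(I_1)}\le h^{M-3}.
\]
This set is convex and symmetric. The next proposition shows that the existence of a discrete equilibrium confines $\theta$ to one of these sets, and that each of them is thin in $2K$ real directions.

\begin{proposition}\label{pr:red}
There is $\epsilon_0>0$, the same for all the games $\cG^{\eta_0}$ in place of $\cG$, such that the following holds for each $L$ and $M$ when $h$ is small.
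\begin{enumerate}
\item[(a)] Let $\|\theta\|_{C^3}\le1$, and let $\phi^h$ be an $L$-Lipschitz discrete equilibrium of $\cG^{h^M\theta}$ with $\|\phi^h-\phi\|_\infty\le\epsilon_0$. There is $s\in\BB$ with $|s|\le C(\|\phi^h-\phi\|_\infty+h)$ such that $\hat\theta\in\cK_{\hat s}$ whenever $\|\hat\theta-\theta\|_{C^3}\le h^M$, $\hat s\in\BB$ and $|\hat s-s|\le h^M$.
\item[(b)] If $\theta\in\cK_s$, then for $k=1,\dots,K$,
\[
|\langle Q^s\theta,\psi_k^s\rangle|\le Ch^{1/4}\|Q^s\theta\|_{L^2(I_1)}+Ch^{M-3}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $q$ on $I_4$ from Lemma~\ref{lem:nec}, and put $s_0=q(x_*)-p(x_*)$. Choose $\epsilon_0\le\epsilon_1$ so that, for small $h$, $s_0\in\frac12\BB$ and both $q$ and $p^{s_0}$ stay well inside a ball about $p$ on which $H(x,\cdot)$ is bi-Lipschitz. These conditions, and the constants $\epsilon_1$, $C_1$ and $\BB$, are unaffected by translating $q$ by $\eta_0'$. Hence so is $\epsilon_0$.

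Since $(V^h)'$ has Lipschitz constant $O(1)$, \eqref{belleta} gives $\rho V^h=H(x,(V^h)')+O(h)$. The function $W=H(x,p^{s_0})/\rho$ has derivative $p^{s_0}$. Therefore
\[
|(V^h-W)'|\le C|V^h-W|+Ch,\qquad (V^h-W)(x_*)=O(h).
\]
Gronwall's lemma yields $q=p^{s_0}+O(h)$.

For each $x_0\in I_2$, choose $s(x_0)=s_0+O(h)$ with $q^{s(x_0)}(x_0)=q(x_0)$. By \eqref{formal} and \eqref{Qest}, $\cN_h(q)-\cN_h(q^{s(x_0)})=O(h^M)$. So \eqref{star} and Lemma~\ref{lem:loc}, with $j=3$, give
\[
\|q-q^{s(x_0)}\|_{H^1(|y-x_0|\le h^{1/4})}\le Ch^{M-1/2}.
\]
In particular, $s(\cdot)$ varies by $O(h^{M-1/2})$ on each of these intervals, and $O(h^{-1/4})$ of them cover $I_2$. With $s=s(x_*)$ we obtain $\|q-q^s\|_{H^1(I_2)}\le Ch^{M-3/4}$.

By \eqref{formal}, \eqref{rem1} and \eqref{Qest}, the function $v=h^{-M}(q-q^s)$ satisfies
\[
\|v\|_{H^1(I_2)}\le Ch^{-3/4},\qquad\|\cL^sv-Q^s\theta\|_{L^2(I_1)}\le Ch^{M-5/2}.
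\]
Replacing $(s,\theta)$ by $(\hat s,\hat\theta)$ adds $O(h^{M-2})$ to the second bound. Thus $\hat\theta\in\cK_{\hat s}$.

(b) Take $v$ from the definition of $\cK_s$. Subtract $(\partial_sq^s)c$ from it, with $c\in\R^N$ and $|c|\le Ch^{-1}$, so that the result vanishes at $x_k^s$. By \eqref{formal}, this changes $\cL^sv$ by $O(h^{2M-1})$. Now apply Lemma~\ref{lem:exp} and the second part of Lemma~\ref{lem:loc}, with $j=1$ and $r=\cL^sv$.
\end{proof}

\begin{theorem}\label{th:neg}
Let $\phi$ be a regular equilibrium, and let $h_n\to0$ be any sequence of steps.
\begin{enumerate}
\item[(a)] If $\phi$ has a destabilizing resonance, then for all $\eta$ in a residual subset of $C^\infty(\Omega;\R^N)$ and all $L$,
\[
\limsup_{n\to\infty}\,h_n^{-1/2}d_{h_n}(\eta,L)=\infty .
\]
\item[(b)] Suppose that some compact interval contains $K>N/2$ resonances, all of them destabilizing. Then there is $\epsilon_0>0$ such that, for all $\eta$ in a residual subset of $C^\infty(\Omega;\R^N)$ and all $L$,
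\[
d_{h_n}(\eta,L)\ge\epsilon_0\quad\text{for infinitely many }n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an integer $L$. Call $\eta$ \emph{$h$-good} if $d_h(\cdot,L)\ge L\sqrt h$ in case (a), or $d_h(\cdot,L)\ge\epsilon_0$ in case (b), on a neighborhood of $\eta$. For each $l$, the set of $\eta$ that are $h_n$-good for some $n\ge l$ is open. If these sets are dense, their intersection over $L$ and $l$ is the required residual set, because $d_h(\eta,L)$ is nonincreasing in $L$.

We may replace $\cG$ by any $\cG^{\eta_0}$, so it is enough to approximate $\eta=0$. For every large $M$ and all small $h$, we shall find $\theta$ with $\|\theta\|_{C^j}\le C_jh^{15/4-j}$ for all $j$, such that $h^M\theta$ is $h$-good. Since $M$ is arbitrary, this proves density.

(a) Let $I$ consist of one destabilizing resonance point, and take $\theta=h^4\re\psi_1^0$. If $h^M\theta$ is not $h$-good, Proposition~\ref{pr:red}(a) gives $\theta\in\cK_s$ for some $|s|\le C\sqrt h$. Then Proposition~\ref{pr:red}(b), \eqref{Qpacket} and \eqref{overlap} give $ch^2\le Ch^{9/4}+Ch^{M-3}$. This is false for small $h$.

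(b) Let $\Sigma$ be an $h$-net of $\BB$ with $O(h^{-N})$ points, and let $\Sigma'$ be an $h^M$-net with $O(h^{-NM})$ points. Put
\[
\theta=h^{N+4}\sum_{\hat s\in\Sigma}\sum_{k=1}^K\re\bigl(\zeta_{\hat s,k}\psi_k^{\hat s}\bigr),
\]
where the $\zeta_{\hat s,k}$ are independent and uniformly distributed in the unit disc. The required $C^j$ bounds hold. By Proposition~\ref{pr:red}(a), it suffices to find a realization that lies in no $\cK_s$ with $s\in\Sigma'$.

Fix $s\in\Sigma'$ and choose $\hat s\in\Sigma$ with $|s-\hat s|\le h$. Freeze all the coefficients except $\zeta=(\zeta_{\hat s,k})_k\in\mathbb C^K$. If two values $\zeta,\tilde\zeta$ both give elements of $\cK_s$, then half the difference of these elements lies in $\cK_s$. Packets with different $k$ have disjoint supports. So Proposition~\ref{pr:red}(b), \eqref{Qpacket} and \eqref{overlap} give
\[
c\,h^{N+2}|\zeta-\tilde\zeta|\le Ch^{N+2+1/4}|\zeta-\tilde\zeta|+Ch^{M-3}.
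\]
Hence $|\zeta-\tilde\zeta|\le Ch^{M-N-5}$, and the event $\theta\in\cK_s$ has probability at most $Ch^{2K(M-N-5)}$. The union over $\Sigma'$ has probability at most
\[
Ch^{(2K-N)M-2K(N+5)}.
\]
Since $2K>N$, this tends to zero when $M$ is large.
\end{proof}

Combining Theorems~\ref{th:pos} and~\ref{th:neg}(a) gives the criterion.

\begin{corollary}
For a regular equilibrium the following are equivalent.
\begin{enumerate}
\item[(i)] There is no destabilizing resonance.
\item[(ii)] For every $\eta$ there is $L$ with $d_h(\eta,L)=O(h)$.
\item[(iii)] For every $\eta$ there is $L$ with $d_h(\eta,L)=O(\sqrt h)$.
\end{enumerate}
\end{corollary}

\section{Examples}

\subsection{A transboundary pollution problem}

If the eigenvalues of $A^0$ are real, \eqref{quad} and R3 exclude resonances. This holds at a symmetric equilibrium of a symmetric game, where $A^0$ commutes with all permutation matrices and is therefore symmetric. So Theorem~\ref{th:pos} applies to every such equilibrium that satisfies R1--R3.

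Consider the game of Dockner and Long \cite{DL}, with positive constants $\alpha,\vartheta,c$:
\[
f_i=u_i\Bigl(\alpha-\frac{u_i}2\Bigr)-\frac\vartheta2x^2,\qquad g=u_1+u_2-cx,\qquad \mathbb U_i=[0,\alpha].
\]
Symmetric interior equilibria have $\phi_i=\alpha+p$, where the scalar $p$ solves $(\gamma+p)p'=(\rho+c)p+\vartheta x$. The eigenvalues of $A^0$ are $\pm p$. The solution with $p(x_*)=cx_*/2-\alpha$ has $\gamma(x_*)=0$. It satisfies $p(x_*)<0$ and $\gamma'(x_*)<0$ when
\[
\frac{2\alpha(2\rho+c)}{4\vartheta+c(2\rho+c)}<x_*<\frac{2\alpha}c .
\]
Each of these equilibria is regular on a small interval $\Omega$ about $x_*$, and at most one of them is affine. With the state confined to $\Omega$, all of them are limits of exact $C^1$ equilibria of the discrete-time game. These nonlinear equilibria are therefore not an artifact of continuous time.

\subsection{Opposed interests and the Lanchester game}

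Let $N=2$, and suppose that $A^0$ has zero diagonal and $A^0_{12}A^0_{21}<0$. Put
\[
\Lambda=\frac{2|\gamma|}{\sqrt{-A^0_{12}A^0_{21}}}.
\]
The equation $\Delta=0$ reads $1/E(z)=\pm\ii\Lambda/2$. By \eqref{quad}, \emph{resonances occur exactly where $\Lambda$ is an odd multiple of $\pi$}, and then $\omega=\Lambda$. There $(1/E)'(\ii\omega)=\frac12+\frac{\ii\omega}4$, so $\re z'=2\omega\Lambda'/(4+\omega^2)$. Thus \emph{the resonance is destabilizing if $\gamma\Lambda'>0$ and stabilizing if $\gamma\Lambda'<0$}.

In the Lanchester game of \cite[Section 5.2]{FGN}, $g=(1-x)u_1-xu_2$ and the costs are proportional to $u_i^{3/2}$. Take a smooth interior equilibrium on an interval $\Omega\subset(0,1)$ with $\gamma(a)>0>\gamma(b)$. Let $a_1=(1-x)\phi_1$ and $a_2=x\phi_2$ be the two flows of customers. Since $U_i$ is proportional to $q_i^2$, we find $A^0_{12}A^0_{21}=-4a_1a_2$. Hence R3 holds, and
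\[
\Lambda=\frac{|a_1-a_2|}{\sqrt{a_1a_2}} .
\]
There is no resonance as long as the ratio of the larger flow to the smaller is below $\frac14(\pi+\sqrt{\pi^2+4})^2\approx11.78$. If $(a_1/a_2)'<0$ and the endpoints are not resonant, all resonances are stabilizing. Theorem~\ref{th:pos} applies in both cases.

For an instance of Theorem~\ref{th:neg}(b), take $\mathbb U_i=[-1,1]$, $\Omega=[-\frac{5\pi}6,\frac{5\pi}6]$ and
\[
f_1=u_2-\frac{u_1^2}2,\qquad f_2=-u_1-\frac{u_2^2}2,\qquad g=u_1+u_2-9\sin x .
\]
For small $h$, the interval $\Omega$ is invariant under all controls. The equilibrium $\phi=0$, $V=0$ is regular, with $\Lambda=18|\sin x|$. As the state moves from $5\pi/6$ to $\pi/2$, $\Lambda$ increases from $9$ to $18$ and crosses $3\pi$ and $5\pi$. So $K=2>N/2$. For $\eta=0$, however, $\phi^h=0$ is an exact discrete equilibrium. The restriction to generic $\eta$ therefore cannot be removed.

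\subsection{A game with no Lipschitz discrete equilibrium}

When control constraints are active, so that R1 fails, the hypothesis of \cite{FGN} can fail with no perturbation at all.

\begin{theorem}\label{th:none}
Let $N=2$, $\rho=1$, $\Omega=[0,2]$, $\mathbb U_i=[0,1]$, and
\[
f_i=-2x-u_i-\frac{u_i^2}2,\qquad g=-x(1+u_1+u_2).
\]
The differential game has a Markovian Nash equilibrium with $1$-Lipschitz strategies. For $0<h\le1/10$, the discrete-time game has no equilibrium with Lipschitz strategies.
\end{theorem}

\begin{proof}
Let $u=0$ on $[0,1]$, and on $[1,2]$ solve
\[
u'=\frac{2-(1+u)/x}{2+3u},\qquad u(1)=0.
\]
While $0\le u\le x-1$ we have $0<u'<1$, so these bounds hold throughout $[1,2]$. Put $V_i=-x$ on $[0,1]$ and $V_i=1-2x+2u+\frac32u^2$ on $[1,2]$. Then $V_i$ is $C^1$, with $V_i'=-(1+u)/x$ on $[1,2]$. It solves the Hamilton--Jacobi--Bellman equation with maximizer $u$. Hence $\phi_1=\phi_2=u$ is an equilibrium.

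Suppose now that $\phi^h$ is an $L$-Lipschitz discrete equilibrium, with $L\ge1$. Clearly $\phi^h(0)=0$. The map $T$ sends $[0,1/(2L)]$ into itself and is $1$-Lipschitz there. So $V_i^h$ is $(2+2L)$-Lipschitz on that interval. An action $u_i>0$ costs at least $hu_i$ and gains at most $(2+2L)hxu_i$. Therefore $\phi^h$ vanishes near $0$.

Let $[0,\bar x]$ be the largest interval on which $\phi^h=0$, and put $x_c=(2-h)/(2-2h)$. On $[0,\bar x]$ we have $\beta V_i^h=-x/x_c$. If $x\in\Omega$ and $x\le\bar x/(1-h)$, every successor of $x$ lies in $[0,\bar x]$, and \eqref{bell} gives
\[
\phi_i^h(x)=\min\{1,(x/x_c-1)_+\}.
\]
It follows that $\bar x=x_c$. Just to the right of $x_c$, with $u=x/x_c-1$,
\[
V_i^h(x)=-\frac{2x}{2-h}+hu+\frac32hu^2 .
\]
So $\beta V^h_i$ has a convex kink at $x_c$, with left slope $-1/x_c$ and right slope $-(1-\beta h)/x_c$.

Since $T0=0$ and $T2\ge1.4>x_c$, some $x$ satisfies $Tx=x_c$. For this point $1<x/x_c\le1/0.7<2$. At $u=\phi_1^h(x)$, the objective of player 1, divided by $h$, has right derivative $-1-u+x/x_c$ and left derivative $-1-u+(1-\beta h)x/x_c$. The first exceeds the second, which excludes $0<u<1$. The first is positive if $u=0$, and the second is negative if $u=1$. So $u$ is not a maximizer, a contradiction.
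\end{proof}

\section{Concluding remarks}

For regular equilibria of games with a scalar state, we have determined when the uniformly Lipschitz discrete equilibria assumed in \cite{FGN} exist and converge with first order in all the formulations $\cG^\eta$. The criterion is algebraic and can be checked along a computed equilibrium. It concerns existence, and does not imply that value iteration finds these equilibria.

Several questions remain open. When destabilizing resonances are present but the hypothesis of Theorem~\ref{th:neg}(b) fails, we do not know whether convergence slower than $\sqrt h$ is always possible. We have not treated singular points of the Hamilton--Jacobi--Bellman system, analytic perturbations $\eta$, states of higher dimension, or the fully discrete scheme.

\end{document}
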